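\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage,microtype,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\Res}{\mathsf{Res}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Ex}{\operatorname*{\mathbb{E}}}
\newcommand{\Supp}{\operatorname{Supp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Multi-Party Poisoning under Arbitrary Corruption Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahloujifar, Mahmoody and Mohammed showed that every $m$-party learning protocol can be biased by an adversary who reaches each party with probability $q$, however these events are correlated. We determine which corruption patterns let the adversary go further and \emph{dictate} the outcome.

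Suppose that the adversary corrupts a coalition from an arbitrary family $\cC$, and that every other message is open to tampering with an arbitrarily small constant probability. Let $D$ be the least depth of a monotone formula that rejects the coalitions and accepts their complements. We prove that the largest probability that a polynomial-round protocol can guarantee to each of two outcomes is $2^{-D}$, up to factors of $O(\log m)$ in the exponent.

We then remove both the tampering and the bound on rounds. If the parties can be corrupted $t$-wise independently, each with probability $q$, the guarantee is at most $O(1/t)$ for $q=1/2$ and at most $2^{-\Omega(t)}$ for $q>1/2$. These rates are optimal up to constants in the exponent. In particular, there are families in which no hundred coalitions together cover the parties, yet in every protocol one coalition forces an outcome with probability $1-2^{-\Omega(m)}$. The method also improves Feige's upper bound for leader election with $(1+\delta)m/2$ honest parties from $\delta^{1-o(1)}$ to $4\delta$.
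\end{abstract}

\tableofcontents

\section{Introduction}

When a model is trained on data from $m$ providers, some of them may be working for an adversary. In a multi-party learning protocol, the providers take turns broadcasting examples or updates, and an aggregator turns the transcript into a hypothesis $h$. Fix a Boolean property $B$ of $h$, such as the label that $h$ gives to a chosen test point, and call its truth value the \emph{output}. We study how far the adversary can control this bit.

\paragraph{Universal poisoning attacks.}
Mahloujifar, Mahmoody and Mohammed \cite{MMM} proved that no protocol is immune. If $B$ holds with constant probability $\mu$, then some $k$ parties can efficiently raise this probability to about $\mu^{1-k/m}$ while sending only correctly labeled data. Their proof builds on attacks against coin tossing \cite{BL,HO}. It only needs a \emph{$q$-covering} distribution, which is a random coalition that contains each party with probability $q$, and it yields $\mu^{1-q}$ whatever the correlations are. For the same reason, it cannot distinguish between two corruption patterns with equal marginals. For fixed $\mu,q<1$ it also stays far from total control.

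\paragraph{Corruption patterns.}
Providers share owners, vendors and software, so the coalitions within an adversary's reach form a family $\cC$ that need not be described by a size threshold. The threshold case is classical. In every protocol some half of the parties can force an output \cite{Saks}. Against any smaller constant fraction, some protocol keeps a constant probability for both outputs \cite{AN,BN,Feige}.

For a general family, the argument of \cite{Saks} gives total control whenever two coalitions cover all the parties. Families with no such pair are called $Q^2$. If the parties have private channels as well as broadcast, this condition already suffices for statistically secure computation \cite{HM}. If all messages are public, the obvious protocol for a $Q^2$ family guarantees each output only probability $2^{-m}$. The whole range between a constant and $2^{-m}$ is left open.
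\begin{quote}
\emph{Which corruption patterns give a poisoning adversary almost total control of every protocol?}
\end{quote}

\subsection{Our Contribution}

\paragraph{The attack model: $(\cC,p)$-poisoning.}
The adversary statically corrupts one coalition $C\in\cC$. In addition, it may replace each message of another party with independent probability $p$, as in the $p$-tampering model of \cite{ACMPS,MM}. This is a generalized tampering pattern in the sense of \cite{MMM}. For $p=0$ it is static corruption in the full-information model of \cite{BL}. A protocol has \emph{resilience} $\eps$ if $\eps$ is the least probability to which such an adversary can reduce one of the two outputs. Equivalently, the best attack forces the other output with probability $1-\eps$.

Our main result characterizes resilience for every family. Let $D(\cC)$ be the least depth of a monotone formula that rejects every $C\in\cC$ and accepts every complement $[m]\setminus C$.

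\begin{theorem}[Resilience is monotone depth, \textbf{informal}]\label{thm:inf1}
Fix $p\in(0,1)$, and let $\cC$ be a $Q^2$ family with $D=D(\cC)\ge1$. Against $(\cC,p)$-poisoning, every protocol with polynomially many rounds has resilience at most $2^{-\Omega(D/\log m)}$, however long its messages are. Some such protocol has resilience at least $2^{-O(D\log m)}$.
\end{theorem}

The formal statement is Theorem~\ref{thm:depth}. It shows that a family admits resilience $2^{-\mathrm{polylog}(m)}$ if and only if it has monotone formulas of polylogarithmic depth. It also shows that the tampering rate hardly matters. A family that admits resilience $\eps$ at rate $p=0.01$ admits resilience $\eps^{O(\log^2m)}$ at rate $p=0.99$.

\paragraph{Example.}
Every monotone function gives a $Q^2$ family of essentially the same depth (Remark~\ref{rem:every}), so every lower bound on monotone depth becomes a universal poisoning attack. The bound of Raz and Wigderson for perfect matching \cite{RW} gives an explicit $Q^2$ family with resilience $2^{-\Omega(\sqrt m/\log m)}$.

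\paragraph{Attacks without tampering.}
Our second result concerns $p=0$ and any number of rounds. Call a $q$-covering distribution \emph{$t$-wise} if any $t$ parties are corrupted independently. The attack of \cite{MMM} addresses $t=1$. We find what each further degree of independence is worth.

\begin{theorem}[Power of $t$-wise coverings, \textbf{informal}]\label{thm:inf2}
If $\cC$ supports a $t$-wise $q$-covering distribution, then already for $p=0$ every protocol has resilience at most
\[
\Bigg(1+\sum_{j=0}^{\lfloor t/2\rfloor}\Big(\frac{q}{1-q}\Big)^{j}\Bigg)^{-1}.
\]
The best resilience achievable against such a family is $\Theta(1)$ for $q<1/2$, it is $t^{-\Theta(1)}$ for $q=1/2$, and it is $2^{-\Theta(t)}$ for $q>1/2$.
\end{theorem}

The formal statements are Theorems~\ref{thm:twise} and~\ref{thm:tight}. They imply that the trivial guarantee $2^{-m}$ is essentially all that follows from the $Q^2$ condition. This remains true if any constant number of coalitions leave a constant fraction of the parties uncovered (Corollary~\ref{cor:Q}).

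The method also gives a new bound for thresholds. With $(1+\delta)m/2$ honest parties, Feige \cite{Feige} elects an honest leader with probability $\Omega(\delta^{1.65})$, and he proves an upper bound of $O(\delta^{1-\xi})$ for every $\xi>0$. Corollary~\ref{cor:feige} improves the upper bound to $4\delta$.

\paragraph{Scope of the results.}
Like those of \cite{MMM}, our attacks are online and clean-label, and they apply to every learning task. Unlike theirs, they are not claimed to be efficient, and the protocol determines which of the two outputs can be forced. The second difference is unavoidable. If the output is the AND of $m$ independent bits of mean $\mu^{1/m}$, then $k$ parties cannot make it $1$ with probability above $\mu^{1-k/m}$.

We do not determine whether Theorem~\ref{thm:inf1} holds at $p=0$. Corollary~\ref{cor:static} gives a version for $p=0$ in which parties speak few times and the adversary corrupts a small fraction of extra parties.

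\paragraph{Further Related Work.}
The closest earlier work is Feige's \cite{Feige}. For threshold corruption, he lets two parties, one of them honest, elect a leader by walking down a monotone formula for majority. Our protocol repeats his game in a tournament. The main new content of Theorem~\ref{thm:inf1} is the converse, which extracts a formula from an arbitrary protocol. Formulas have also been used to build protocols over private channels \cite{HM,CDI}.

Recent lower bounds in the full-information model treat few rounds \cite{CGRS,CG} or adaptive corruption \cite{HK}, and they measure a coalition by its size. We know of no earlier characterization of resilience for general families in this model.

\subsection{Technical Overview}

The analysis in \cite{MMM} takes a geometric mean of the success probabilities of different coalitions, and only the marginals survive this step. We instead compare two coalitions that pull in \emph{opposite} directions. Resilience against both must be due to parties that belong to neither. Each of our proofs turns this observation into a quantitative statement.

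\paragraph{From protocols to formulas.}
Give $C\in\cC$ to Alice and $C'\in\cC$ to Bob. By the theorem of Karchmer and Wigderson \cite{KW}, $D(\cC)$ is the number of bits they need to find a party outside $C\cup C'$ deterministically. For a partial transcript $u$, let $a(u)$ be the probability of output $1$ that is guaranteed against $C$. Let $a'(u)$ be the probability of output $0$ that is guaranteed against $C'$.

The players move down the protocol tree in phases. Each phase either finds the desired party or multiplies $a\cdot a'$ by $1+\Omega(p^2)$. The product starts at $\eps^2$ or more and never exceeds $1$, so there are few phases.

A phase must pass over many rounds with little communication. As in protocol compression \cite{BBCR}, the players use a sampled continuation of the transcript. The difficulty is that the final protocol has to be deterministic. On a short fixed list of continuations, Alice's gains may always coincide with Bob's losses. We therefore need an event that each player can recognize alone and that has probability \emph{above one half}. The event is that the player's value rises by a small factor, or can be made to do so in one move, before it falls by a slightly smaller factor. For a fair martingale this probability is just below one half. But a value that is guaranteed despite tampering drifts upward when nobody tampers, and this drift closes the gap. Two majorities must intersect, and Valiant's formula for majority \cite{Valiant} finds a common element cheaply.

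\paragraph{From protocols to vectors.}
For $p=0$ we attach a bounded martingale to each coalition and output. It is a normalized form of the dominated measures of Berman, Haitner and Tentes \cite{BHT}. Splitting its increments by speaker gives short vectors $x_i(C)$ and $y_i(C')$ that vanish on corrupted parties and satisfy
\[
\sum_i\ip{x_i(C)}{y_i(C')}=-1 \qquad\text{for all } C,C'\in\cC .
\]
Up to sign, this is a monotone version of the dual adversary program from quantum query complexity \cite{Reichardt}. Our threshold bound then follows by the averaging argument of Ambainis \cite{Ambainis}. For $t$-wise coverings we take Fourier coefficients of the identity. This forces each Fourier level to contribute exactly $-q/(1-q)$ times the previous one, while Bessel's inequality bounds the sum of their magnitudes. The argument is related to reductions from the polynomial method to the adversary method \cite{Belovs}.

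\section{Poisoning by a Family of Coalitions: Definitions and Main Results}

\paragraph{Notation.}
Logarithms are in base $2$, and $m\ge2$. We identify a subset of $[m]$ with its indicator vector and write $\overline C=[m]\setminus C$. Distributions are set in bold, and $w\gets\dist$ denotes sampling. A nonempty family $\cC$ of subsets of $[m]$ is $Q^2$ if $C\cup C'\ne[m]$ for all $C,C'\in\cC$.

\begin{definition}[Protocols]
An $m$-party, $n$-round protocol $\Pi$ is a finite rooted tree of depth at most $n$, where $n\ge1$. Its nodes are partial transcripts. Each internal node $u$ has a speaker $s(u)\in[m]$ and an honest message distribution $\dist_u$, whose support is the set of children of $u$. Each leaf has an output bit, which records whether the aggregated hypothesis has the property $B$. The protocol has a \emph{fixed schedule} if $s(u)$ depends only on the depth of $u$.
\end{definition}

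The learning protocols of \cite{MMM} are the case in which the schedule is fixed and $\dist_u$ is the data distribution of the speaker.

\begin{definition}[$(\cC,p)$-poisoning and resilience]
Let $p\in[0,1)$. A $(\cC,p)$-poisoning adversary selects $C\in\cC$ before the execution. At a node $u$ with $s(u)\in C$, it chooses the next node among the children of $u$. At any other internal node, it does so with independent probability $p$, and otherwise the next node is drawn from $\dist_u$. The \emph{resilience} $\Res_p(\Pi,\cC)$ is the minimum, over such adversaries and over $b\in\{0,1\}$, of the probability that the output is $b$.
\end{definition}

The adversary may behave honestly, so $\Res_p(\Pi,\cC)\le1/2$.

\begin{remark}[Clean labels and rushing]
The adversary sends only messages that an honest party could have sent. It is thus plausible in the sense of \cite{MMM}. Our attacks also apply to simultaneous rounds with a rushing adversary, after ordering the messages of each round arbitrarily.
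\end{remark}

\begin{definition}[Depth of a family]
For a $Q^2$ family $\cC$, let $D(\cC)$ be the least depth of a formula $\varphi$ on $m$ unnegated variables, with AND and OR gates of fan-in two, such that $\varphi(C)=0$ and $\varphi(\overline C)=1$ for every $C\in\cC$.
\end{definition}

By Lemma~\ref{lem:KW}, such a formula exists and $D(\cC)\le m+\lceil\log m\rceil$.

\begin{remark}[Every monotone function occurs]\label{rem:every}
Let $g$ be a nonconstant monotone function on $m$ variables. On $m+2$ parties, take as the complements of coalitions the sets $X\cup\{m+1\}$ with $g(X)=1$ and the sets $([m]\setminus Y)\cup\{m+2\}$ with $g(Y)=0$. Any two of these sets intersect. By Lemma~\ref{lem:KW}, the depth of this family is within $2$ of the monotone depth of $g$, since the players can first announce which kinds of sets they hold.
\end{remark}

\begin{theorem}[Resilience is monotone depth]\label{thm:depth}
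There is an absolute constant $c>0$ such that the following hold for every $Q^2$ family $\cC$, with $D=D(\cC)$.
\begin{enumerate}
\item For every $p\in(0,1)$ and every $n$-round protocol $\Pi$,
\[
\Res_p(\Pi,\cC)\le 2^{-c\,p^2D/\log(mn/p)} .
\]
\item Let $R=D\lceil\log m\rceil+1$. There is a fixed-schedule protocol $\Pi$, in which every party sends $R$ uniformly random strings, such that for every $p\in[0,1)$,
\[
\Res_p(\Pi,\cC)\ge\Big(\frac{1-p}{2}\Big)^{R}.
\]
\end{enumerate}
\end{theorem}

The protocol in Part 2 has $mR=O(m^2\log m)$ rounds, so Theorem~\ref{thm:inf1} follows.

\paragraph{Trading tampering for extra corruptions.}
For $\gamma\in(0,1]$, let $\cC^{+\gamma}$ consist of the sets obtained by adding at most $\gamma m$ parties to a member of $\cC$.

\begin{corollary}\label{cor:static}
Let $\cC$ be $Q^2$, and let $\Pi$ be a fixed-schedule protocol in which every party sends at most $R$ messages. Then
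\[
\Res_0(\Pi,\cC^{+\gamma})\le2\cdot2^{-\Omega\left(\gamma^2D(\cC)/(R^2\log(mR/\gamma))\right)} .
\]
\end{corollary}

\paragraph{Removing tampering altogether.}
The remaining results have $p=0$ and place no bound on the number of rounds.

\begin{definition}[$t$-wise coverings]
Let $q\in(0,1)$ and $1\le t\le m$. A distribution $\bC$ over subsets of $[m]$ is a \emph{$t$-wise $q$-covering} if $\Pr[S\subseteq\bC]=q^{|S|}$ for every $S\subseteq[m]$ with $|S|\le t$.
\end{definition}

\begin{theorem}[Power of $t$-wise coverings]\label{thm:twise}
Let $\bC$ be a $t$-wise $q$-covering and let $\lambda=q/(1-q)$. Every protocol $\Pi$ satisfies
\[
\Res_0(\Pi,\Supp(\bC))\le\frac1{1+\sum_{j=0}^{\lfloor t/2\rfloor}\lambda^j}.
\]
\end{theorem}

\begin{theorem}[Tightness]\label{thm:tight}
Let $r(q,t)$ be the supremum of $\Res_0(\Pi,\Supp(\bC))$ over all $m\ge t$, all $t$-wise $q$-coverings $\bC$ of $[m]$ and all protocols $\Pi$. For fixed $q$ and $t\to\infty$,
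\[
r(q,t)=\begin{cases}\Theta(1)&\text{if }q<1/2,\\ t^{-\Theta(1)}&\text{if }q=1/2,\\ 2^{-\Theta(t)}&\text{if }q>1/2.\end{cases}
\]
\end{theorem}

\begin{corollary}[Covering conditions do not give resilience]\label{cor:Q}
Fix $\ell\ge2$ and $\gamma\in(0,1/2)$. For all large $m$ there is a family $\cC$ of sets of size at most $(1/2+\gamma)m$, any $\ell$ of which leave $\Omega(m)$ parties uncovered, such that $\Res_0(\Pi,\cC)\le2^{-\Omega(m)}$ for every protocol $\Pi$. Conversely, every $Q^2$ family has a protocol with $\Res_0\ge2^{-m}$.
\end{corollary}

\begin{corollary}[Thresholds]\label{cor:feige}
Let $k=(1-\delta)m/2$ be an integer, where $0\le\delta\le1$, and let $\cC$ consist of all sets of size $k$. Every protocol satisfies $\Res_0(\Pi,\cC)\le2\delta/(1+3\delta)$. Consequently, no leader election protocol guarantees an honest leader with probability above $4\delta$ against $k$ corruptions.
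\end{corollary}

Section~\ref{sec:depth} proves Theorem~\ref{thm:depth} and Corollary~\ref{cor:static}. Section~\ref{sec:twise} proves the other statements.

\section{Multi-Party Poisoning via Communication Games}\label{sec:depth}

\paragraph{Notation for values.}
Fix $\Pi$, $\cC$ and $p$. For $C\in\cC$ and $b\in\{0,1\}$, let $\val_{C,b}(u)$ be the least probability of output $b$ that an adversary who corrupts $C$ can achieve from the node $u$. Write $a=\val_{C,b}$. At a leaf, $a$ is $1$ if the output is $b$ and $0$ otherwise. At an internal node, backward induction gives
\begin{equation}\label{eq:rec}
a(u)=\begin{cases}
\min_w a(w)&\text{if }s(u)\in C,\\[2pt]
(1-p)\Ex_{w\gets\dist_u}[a(w)]+p\min_w a(w)&\text{if }s(u)\notin C,
\end{cases}
\end{equation}
where $w$ ranges over the children of $u$. The resilience is the minimum of $\val_{C,b}$ at the root over the at most $2^{m+1}$ pairs $(C,b)$.

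\subsection{Warm up: Protocols from Formulas}

Let $\varphi$ be a formula of depth $D=D(\cC)$ for $\cC$. The match below is the game used by Feige \cite{Feige} for majority.

\begin{construction}[Formula tournament]\label{con:tour}
A \emph{match} between two parties starts at the output gate of $\varphi$ and walks down to a variable. The first party chooses the input at every OR gate, and the second chooses it at every AND gate. The winner is the party whose variable is reached, which need not be one of the two.

Given a list of $M\le m$ parties, pad it by repetition to length $2^{\lceil\log M\rceil}$ and play a knockout tournament. Each level takes $D$ passes. In a pass, every party in turn broadcasts $m$ uniform bits. The $j$th match of the level, if unfinished, reads the $j$th bit of the party whose move it is. After the last level there is one more pass, and the output is the first bit of the overall winner.
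\end{construction}

\begin{claim}\label{clm:tour}
If the list contains a party outside $C\in\cC$, then under every attack that corrupts $C$, each output has probability at least $((1-p)/2)^{D\lceil\log M\rceil+1}$.
\end{claim}

\begin{proof}
Follow the bracket from the position of that party to the top. Suppose that the party entering a match along this route is outside $C$.

If it plays the OR gates, it can keep the walk on gates that evaluate to $1$ on $\overline C$. Indeed, the output gate is such a gate, so are both inputs of any such AND gate, and so is at least one input of any such OR gate. If it plays the AND gates, it can likewise keep the walk on gates that evaluate to $0$ on $C$. In both cases the winner is outside $C$.

It therefore suffices that at most $D\lceil\log M\rceil+1$ messages of uncorrupted parties each carry a required bit, the last of these being the desired output. Each required bit is determined before its message is sent. Whatever has happened so far, that message is untampered and carries the bit with probability $(1-p)/2$.
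\end{proof}

Taking the list of all $m$ parties proves Part 2 of Theorem~\ref{thm:depth}.

\subsection{Proving Part 1 of Theorem~\ref{thm:depth}}

Fix $p\in(0,1)$ and an $n$-round protocol, and set
\[
\sigma=\frac p6,\qquad \rho=\Big(1+\frac p2\Big)\sigma,\qquad \eta=\frac{p\sigma}{8n}.
\]
Since $1+p/2\le3/2$, we have
\begin{equation}\label{eq:gain}
(1+\rho)(1-\sigma)=1+\frac{p\sigma}2-\Big(1+\frac p2\Big)\sigma^2\ge1+\frac{p^2}{24}.
\end{equation}

\subsubsection{Most Continuations Are Good}

\begin{definition}[Opportunities and good paths]\label{def:good}
Fix a node $u$ and a pair $(C,b)$ with $\val_{C,b}(u)>0$. For $v$ in the subtree of $u$, put $\bar a(v)=\val_{C,b}(v)/\val_{C,b}(u)$. An internal node $v$ is an \emph{opportunity} if $s(v)\notin C$ and
\[
\Ex_{w\gets\dist_v}\big[\max\{\bar a(w)-(1+\rho),\,0\}\big]\ge\eta .
\]
The \emph{stop} of a path from $u$ to a leaf is its first node $v$ that is a leaf, is an opportunity, or has $\bar a(v)\notin[1-\sigma,1+\rho)$. The path is \emph{good} for $(C,b)$ if its stop $v$ has $\bar a(v)\ge1-\sigma$.
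\end{definition}

On a good path, $\bar a\ge1-\sigma$ at every node up to and including the stop.

\begin{lemma}\label{lem:ruin}
An honest random continuation from $u$, with no corruption and no tampering, is good for $(C,b)$ with probability at least $1/2+p/28$.
\end{lemma}

\begin{proof}
Let $v_0=u,v_1,\dots$ be the continuation, and let $v_\tau$ be its stop. Then $\tau\le n$ is a stopping time. Put $Z_j=\min\{\bar a(v_j),1+\rho\}$. For $j<\tau$ we have $Z_j=\bar a(v_j)$, and we define
\[
\Delta_j=\bar a(v_j)-\min_w\bar a(w)\ge0,
\]
with $w$ ranging over the children of $v_j$. We claim that whenever $j<\tau$,
\begin{equation}\label{eq:drift}
\Ex[Z_{j+1}\mid v_j]\ge Z_j+p\Delta_j-\eta .
\end{equation}
If $s(v_j)\in C$, then \eqref{eq:rec} gives $\Delta_j=0$ and $Z_{j+1}\ge Z_j$. If $s(v_j)\notin C$, then \eqref{eq:rec} gives
\[
\Ex[\bar a(v_{j+1})\mid v_j]=\bar a(v_j)+\frac p{1-p}\,\Delta_j .
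\]
As $v_j$ is not an opportunity, capping $\bar a(v_{j+1})$ at $1+\rho$ lowers this expectation by less than $\eta$. This proves \eqref{eq:drift}.

Let $\beta$ be the probability that the path is not good. On such a path,
$\sum_{j<\tau}\Delta_j\ge\bar a(v_0)-\bar a(v_\tau)>\sigma$. Summing \eqref{eq:drift} over $j<\tau$ therefore gives
\[
1+p\beta\sigma-n\eta\ \le\ \Ex[Z_\tau]\ \le\ \beta(1-\sigma)+(1-\beta)(1+\rho).
\]
Rearranging,
\[
\beta\le\frac{\rho+n\eta}{\rho+\sigma+p\sigma}=\frac{1+5p/8}{2+3p/2}=\frac12-\frac{p/8}{2+3p/2}\le\frac12-\frac p{28}.\qedhere
\]
\end{proof}

\subsubsection{Short Names for Paths and Messages}

The next two claims fix some lists in advance, by sampling in the manner of Newman \cite{Newman}. The lists depend on the protocol and the node, but not on $(C,b)$.

\begin{claim}\label{clm:paths}
There is an odd $N=O(m/p^2)$ such that every node $u$ has a list of $N$ paths from $u$ to leaves with the following property. For every $(C,b)$ with $\val_{C,b}(u)>0$, more than half of the entries are good for $(C,b)$.
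\end{claim}

\begin{proof}
Take $N\ge392(m+1)/p^2$ independent honest continuations. By Lemma~\ref{lem:ruin} and Hoeffding's inequality, the property fails for a given pair with probability at most $e^{-2N(p/28)^2}\le e^{-(m+1)}$. There are at most $2^{m+1}$ pairs.
\end{proof}

\begin{claim}\label{clm:names}
In the setting of Definition~\ref{def:good}, let $v$ be an opportunity. For some integer $k\ge0$, a player who knows $(C,b)$ can name a child $w$ of $v$ with $\bar a(w)\ge(1+\rho)2^k$, using $O(k+\log(mn/p))$ bits, to a player who knows $v$ but not $C$.
\end{claim}

\begin{proof}
For each $j\ge0$ we fix a list $L_{v,j}$ of $(m+1)2^j$ children of $v$ that meets every set of the form $\{w:\val_{C,b}(w)\ge\theta\}$ whose $\dist_v$-measure is at least $2^{-j}$. Such a list exists. For a given $(C,b)$ these sets are nested, so it is enough to meet the smallest of them. Independent samples from $\dist_v$ all miss that set with probability at most $e^{-(m+1)}$, and there are at most $2^{m+1}$ pairs.

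Let $Y=\bar a(w)$ for $w\gets\dist_v$. Some $k\ge0$ satisfies $\Pr[Y\ge(1+\rho)2^k]\ge\eta\,4^{-k}/8$. Otherwise, since $1+\rho\le2$,
\[
\Ex\big[Y\cdot\mathbf 1[Y\ge1+\rho]\big]\le\sum_{k\ge0}2^{k+2}\Pr[Y\ge(1+\rho)2^k]<\sum_{k\ge0}\frac{\eta}{2^{k+1}}=\eta,
\]
and $v$ would not be an opportunity. The player sends this $k$ in unary, followed by the index of a suitable child in $L_{v,j}$ for $j=\lceil\log(8/\eta)\rceil+2k$.
\end{proof}

\subsubsection{The Communication Protocol}

Let $\eps=\Res_p(\Pi,\cC)$. We may assume that $\eps>0$. Alice holds $C\in\cC$ and Bob holds $C'\in\cC$, and they look for a party outside $C\cup C'$. Write $a=\val_{C,1}$ and $a'=\val_{C',0}$. Note that $a\cdot a'=0$ at every leaf.

\begin{construction}[Finding an uncovered party]\label{con:comm}
The players keep a common node $u$ with $a(u)a'(u)>0$, starting at the root. Alice applies Definition~\ref{def:good} to $u$ and $(C,1)$, and Bob applies it to $u$ and $(C',0)$. They repeat the following phase.
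\begin{enumerate}
\item By Claim~\ref{clm:paths}, each player knows a strict majority of the listed paths that are good for that player. Using Lemma~\ref{lem:maj}, they find an entry that is good for both.
\item Each player announces the position of their stop on this path. Let $v$ be the earlier stop, with ties going to Alice. We describe the case in which $v$ is Alice's stop. In the other case the roles are exchanged.
\item Alice announces whether $a(v)\ge(1+\rho)a(u)$. If so, the phase ends and $v$ becomes the common node.
\item Otherwise, Bob announces whether $s(v)\in C'$. If $s(v)\notin C'$, they output $s(v)$ and halt.
\item If $s(v)\in C'$, Alice names a child $w$ of $v$ with $a(w)\ge(1+\rho)2^ka(u)$ as in Claim~\ref{clm:names}, and $w$ becomes the common node.
\end{enumerate}
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:depth}, Part 1]
Consider one phase. The path is good for both players and $v$ is no later than either stop, so
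\[
a(v)\ge(1-\sigma)a(u)>0\qquad\text{and}\qquad a'(v)\ge(1-\sigma)a'(u)>0 .
\]
In particular, $v$ is not a leaf. If the phase reaches Step 4, the only remaining reason for $v$ to be Alice's stop is that it is an opportunity for her. Hence $s(v)\notin C$. So an output in Step 4 is correct, and Step 5 can be carried out.

In Step 5 we have $s(v)\in C'$, so $a'(w)\ge a'(v)$ by \eqref{eq:rec}. Put $k=0$ for a phase that ends in Step 3. By \eqref{eq:gain}, every phase that does not halt multiplies $a(u)a'(u)$ by at least $(1+p^2/24)\,2^k$.

The product starts at $\eps^2$ or more and never exceeds $1$. As $\eps\le1/2$, the players halt after $O(p^{-2}\log(1/\eps))$ phases, and the values of $k$ sum to at most $2\log(1/\eps)$. A phase costs $O(k+\log(mn/p))$ bits. The communication protocol is deterministic, so Lemma~\ref{lem:KW} gives
\[
D(\cC)=O\big(p^{-2}\log(1/\eps)\log(mn/p)\big).
\]
Solving for $\eps$ completes the proof.
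\end{proof}

\subsection{Obtaining Static Attacks: Proof of Corollary~\ref{cor:static}}

Let $p=\gamma/(2R)$, and sample in advance the set $T$ of rounds that are open to tampering. There are at most $mR$ rounds, so Markov's inequality gives $|T|\le\gamma m$ with probability at least $1/2$. Condition on any such $T$. An attack that corrupts $C\in\cC$ can then be carried out with no tampering, by also corrupting the speakers of the rounds in $T$. Hence
\[
\Res_p(\Pi,\cC)\ge\tfrac12\Res_0(\Pi,\cC^{+\gamma}),
\]
and Part 1 of Theorem~\ref{thm:depth} applies with $n=mR$.\qed

\section{Multi-Party Poisoning via Bounded Independence}\label{sec:twise}

Throughout this section $p=0$. For real functions on the leaves of $\Pi$, let $\ip xy=\Ex[xy]$ and $\|x\|^2=\ip xx$, where the expectation is over an honest execution.

\begin{lemma}[Vectors from a resilient protocol]\label{lem:vectors}
Let $\eps=\Res_0(\Pi,\cC)>0$. There are functions $x_i(C)$ and $y_i(C)$ on the leaves, for $i\in[m]$ and $C\in\cC$, such that for all $C,C'\in\cC$:
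\begin{enumerate}
\item $x_i(C)=y_i(C)=0$ whenever $i\in C$;
\item $\sum_i\|x_i(C)\|^2\le1/\eps-1$ and $\sum_i\|y_i(C)\|^2\le1/\eps-1$;
\item $\sum_i\ip{x_i(C)}{y_i(C')}=-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v_0,\dots,v_n$ be an honest execution, which stays at a leaf once it reaches one. Let $a=\val_{C,1}$. Put $X_0=1$ and
\[
X_{j+1}=\begin{cases}X_j\cdot a(v_{j+1})/a(v_j)&\text{if $v_j$ is internal, $s(v_j)\notin C$ and $a(v_j)>0$,}\\ X_j&\text{otherwise.}\end{cases}
\]
By \eqref{eq:rec}, this is a martingale, and $a(v_{j+1})\ge a(v_j)$ in the second case. Induction gives $0\le X_j\le a(v_j)/\eps$. Thus $X_n$ vanishes unless the output is $1$, and $\Ex[X_n^2]\le\Ex[X_n]/\eps=1/\eps$. Define $Y_0,\dots,Y_n$ in the same way from $C'$ and $\val_{C',0}$, so that $X_nY_n=0$. Set
\[
x_i(C)=\sum_{j<n}\mathbf 1[s(v_j)=i]\,(X_{j+1}-X_j),\qquad
y_i(C')=\sum_{j<n}\mathbf 1[s(v_j)=i]\,(Y_{j+1}-Y_j),
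\]
where the indicator is $0$ at a leaf. Item 1 is immediate.

The summands are martingale differences, so summands with different $j$ are orthogonal. Summands with the same $j$ and different $i$ have disjoint supports. Hence the functions that belong to different parties are orthogonal. Since $\sum_ix_i(C)=X_n-1$ and $\sum_iy_i(C')=Y_n-1$, we obtain
\[
\sum_i\|x_i(C)\|^2=\Ex[X_n^2]-1\le\frac1\eps-1,\qquad
\sum_i\ip{x_i(C)}{y_i(C')}=\Ex[X_nY_n]-1=-1 .
\]
The bound for the $y_i$ is proved in the same way.
\end{proof}

\subsection{Warm up: Proof of Corollary~\ref{cor:feige}}

Assume that $\eps=\Res_0(\Pi,\cC)>0$. Let $(C,C')$ be a uniformly random pair of disjoint $k$-sets. Given either set, each party outside it is also outside the other with probability $\theta=(m-2k)/(m-k)$. By Lemma~\ref{lem:vectors},
\[
1\le\Ex\Bigg[\sum_{i\notin C\cup C'}\frac{\|x_i(C)\|^2+\|y_i(C')\|^2}2\Bigg]\le\theta\Big(\frac1\eps-1\Big).
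\]
Hence $\eps\le\theta/(1+\theta)=2\delta/(1+3\delta)$. If a protocol guarantees an honest leader with probability $\pi$, then letting the leader toss a coin gives resilience at least $\pi/2$. So $\pi\le4\delta$.\qed

\subsection{Proving Theorem~\ref{thm:twise}}

\paragraph{Notation for characters.}
With $\lambda=q/(1-q)$, let $\chi_i(C)=\sqrt\lambda$ if $i\notin C$ and $\chi_i(C)=-1/\sqrt\lambda$ if $i\in C$. Put $\chi_S=\prod_{i\in S}\chi_i$. If $i$ is corrupted with probability $q$, then $\chi_i$ has mean $0$ and variance $1$. A distribution is a $t$-wise $q$-covering exactly when $\Ex[\chi_S]=0$ for all $S$ with $1\le|S|\le t$. Under such a distribution, the $\chi_S$ with $|S|\le t/2$ are orthonormal.

\begin{proof}[Proof of Theorem~\ref{thm:twise}]
Assume that $\eps=\Res_0(\Pi,\Supp(\bC))>0$, and let $d=\lfloor t/2\rfloor$. Take the functions of Lemma~\ref{lem:vectors}, and for $|S|\le d$ define
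\[
\hat x_i(S)=\Ex_{C\gets\bC}[\chi_S(C)\,x_i(C)],\qquad \hat y_i(S)=\Ex_{C\gets\bC}[\chi_S(C)\,y_i(C)] .
\]
Multiply Item 3 of the lemma by $\chi_S(C)\chi_S(C')$, and average over independent $C,C'\gets\bC$. This gives
\begin{equation}\label{eq:fourier}
\sum_i\ip{\hat x_i(S)}{\hat y_i(S)}=\begin{cases}-1&\text{if }S=\emptyset,\\0&\text{if }1\le|S|\le d.\end{cases}
\end{equation}
By Item 1, $\chi_i(C)=\sqrt\lambda$ whenever $x_i(C)$ or $y_i(C)$ is nonzero. So for $i\in S$,
\begin{equation}\label{eq:shift}
\hat x_i(S)=\sqrt\lambda\;\hat x_i(S\setminus\{i\}),\qquad \hat y_i(S)=\sqrt\lambda\;\hat y_i(S\setminus\{i\}).
\end{equation}
For $0\le j\le d$, let
\[
A_j=\sum_{|S|=j}\ \sum_{i\notin S}\ip{\hat x_i(S)}{\hat y_i(S)} .
\]
Then $A_0=-1$. For $j\ge1$, sum \eqref{eq:fourier} over all $S$ of size $j$. The terms with $i\notin S$ add up to $A_j$. By \eqref{eq:shift}, the terms with $i\in S$ add up to $\lambda A_{j-1}$. Hence $A_j=-\lambda A_{j-1}$, and so $|A_j|=\lambda^j$. Bessel's inequality and Item 2 now give
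\[
\sum_{j=0}^d\lambda^j
\le\sum_i\sum_{|S|\le d}\frac{\|\hat x_i(S)\|^2+\|\hat y_i(S)\|^2}2
\le\Ex_{C\gets\bC}\Bigg[\sum_i\frac{\|x_i(C)\|^2+\|y_i(C)\|^2}2\Bigg]
\le\frac1\eps-1 .\qedhere
\]
\end{proof}

\subsection{Obtaining Tight Examples: Proofs of Corollary~\ref{cor:Q} and Theorem~\ref{thm:tight}}

Random sets of points are known to support distributions of bounded independence \cite{AH}. We need a version in which the independence is linear in $m$.

\begin{lemma}\label{lem:random}
Fix $q\in(0,1)$, $\gamma>0$ and $\ell\ge2$. There is $\kappa>0$ such that, for all large $m$, some $\lfloor\kappa m\rfloor$-wise $q$-covering is supported on sets of size at most $(q+\gamma)m$, any $\ell$ of which leave at least $(1-q)^\ell m/2$ parties uncovered.
\end{lemma}

\begin{proof}
Draw $N=\lceil2^{\alpha m}\rceil$ independent sets, each containing every party independently with probability $q$. For a small enough constant $\alpha>0$, both conditions on the sets hold with probability $1-o(1)$. This follows from Hoeffding's inequality and a union bound over at most $N+N^\ell$ events.

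Let $t=\lfloor\kappa m\rfloor$, and let $K,W,G$ be as in Lemma~\ref{lem:reweight} for the empirical distribution of the sample. Each entry of $G-I$ has mean $0$ and variance at most $W^4/N$. Bounding the operator norm by the Frobenius norm gives $\Ex[\|G-I\|^2]\le K^2W^4/N$. So the hypothesis of Lemma~\ref{lem:reweight} fails with probability at most $4K^3W^6/N$. For small enough $\kappa$ we have $K^3W^6\le2^{\alpha m/2}$, and this probability is $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:Q}]
Apply Lemma~\ref{lem:random} with $q=1/2+\gamma/2$ and with $\gamma/2$ in place of $\gamma$. Then $\lambda>1$, and Theorem~\ref{thm:twise} gives the bound $2^{-\Omega(m)}$.

For the converse, let every party send one uniform bit. Output $1$ exactly when the parties that sent $1$ include $\overline{C'}$ for some $C'\in\cC$. Suppose that $C$ is corrupted. If all parties in $\overline C$ send $1$, the output is $1$. If they all send $0$, the output is $0$, because $\overline C$ meets every $\overline{C'}$. Each of these events has probability at least $2^{-m}$.
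\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
The upper bounds are given by Theorem~\ref{thm:twise}. We prove the lower bounds.

\emph{Case $q>1/2$.} For large $t$, Lemma~\ref{lem:random} with $\ell=2$ gives a $t$-wise $q$-covering on $m=O(t)$ parties whose support is $Q^2$. The protocol in the previous proof has resilience at least $2^{-m}=2^{-O(t)}$.

\emph{Case $q<1/2$.} Apply Lemma~\ref{lem:random} with $q+\gamma<1/2$. Against this fraction of corruptions, the protocols of \cite{BN,Feige} elect an honest leader with probability bounded below independently of $m$. The leader then tosses a coin.

\emph{Case $q=1/2$.} Divide the parties into $N$ blocks of size $2t+1$, where $N=\Theta(t^3)$ is odd. On $2t+1$ uniform bits, majority and parity have correlation of absolute value $\binom{2t}t4^{-t}\ge1/(2\sqrt t)$. In each block independently, choose the set of honest parties uniformly, conditioned on its size having the parity that favors an honest majority. The resulting coalition is a $2t$-wise $\frac12$-covering, and each block has an honest majority with probability at least $1/2+1/(4\sqrt t)$. By Hoeffding's inequality, most blocks have an honest majority, except with probability $\xi\le e^{-N/(8t)}=e^{-\Omega(t^2)}$.

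Condition on this event, and apply Lemma~\ref{lem:reweight}. Here $W=1$ and $K\le(m+1)^t=e^{O(t\log t)}$. Before conditioning we have $G=I$, and conditioning changes each entry by at most $2\xi$. So $\|G-I\|\le2\xi K\le1/(2\sqrt K)$ for large $t$. We obtain a $t$-wise $\frac12$-covering such that, for every coalition in its support $\cC$, most blocks have an honest majority.

The majority of the block majorities accepts $\overline C$ and rejects $C$ for every $C\in\cC$. By Lemma~\ref{lem:maj}, $D(\cC)=O(\log t)$. Moreover, more than a quarter of the parties are always honest. Use Lemma~\ref{lem:bin} to select a list of $O(1)$ parties, and run Construction~\ref{con:tour} on this list. By Claim~\ref{clm:tour}, the resilience is at least $2^{-O(D(\cC)+1)}=t^{-O(1)}$.
\end{proof}

\appendix
\section{Some Useful Facts}

The first two lemmas are standard results on monotone formulas.

\begin{lemma}[Karchmer and Wigderson \cite{KW}]\label{lem:KW}
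Let $\mathcal X,\mathcal Y$ be nonempty families of subsets of $[m]$ such that $X\not\subseteq Y$ for all $X\in\mathcal X$ and $Y\in\mathcal Y$. The least depth of a monotone formula that accepts $\mathcal X$ and rejects $\mathcal Y$ equals the deterministic communication complexity of finding an element of $X\setminus Y$, when Alice holds $X\in\mathcal X$ and Bob holds $Y\in\mathcal Y$. In particular, $D(\cC)$ is the complexity of finding a party outside $C\cup C'$ for $C,C'\in\cC$.
\end{lemma}

\begin{lemma}[Valiant \cite{Valiant}]\label{lem:maj}
For odd $N$, the majority of $N$ bits has a monotone formula of depth $O(\log N)$. By Lemma~\ref{lem:KW}, two players who each hold a subset of $[N]$ of size above $N/2$ can therefore find a common element deterministically with $O(\log N)$ bits.
\end{lemma}

\subsection{From Approximate to Exact Independence}

\begin{lemma}\label{lem:reweight}
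Fix $q$ and $t$, and let $\lambda=q/(1-q)$, $K=\sum_{j\le t}\binom mj$ and $W=\max\{\lambda,1/\lambda\}^{t/2}$. Let $\chi(C)\in\mathbb R^K$ be the vector $(\chi_S(C))_{|S|\le t}$. For a distribution $\bC$, put $G=\Ex_{C\gets\bC}[\chi(C)\chi(C)^{\mathsf T}]$. If $\|G-I\|\le1/(2W\sqrt K)$ in operator norm, then some $t$-wise $q$-covering is supported inside $\Supp(\bC)$.
\end{lemma}

\begin{proof}
Since $\|G-I\|\le1/2$, the matrix $G$ is invertible and $\|G^{-1}-I\|\le2\|G-I\|$. Let $e$ be the unit vector indexed by $S=\emptyset$, and put $\omega(C)=\chi(C)^{\mathsf T}G^{-1}e$. We have $\chi(C)^{\mathsf T}e=1$ and $\|\chi(C)\|\le W\sqrt K$, so $|\omega(C)-1|\le1$. In particular, $\omega\ge0$. Moreover, $\Ex_{C\gets\bC}[\omega(C)\chi(C)]=e$. Thus reweighting $\bC$ by $\omega$ gives a probability distribution under which $\Ex[\chi_S]=0$ for $1\le|S|\le t$.
\end{proof}

\subsection{Selecting a Short List}

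The last lemma is an instance of Feige's lightest-bin protocol \cite{Feige}. We include its short proof.

\begin{lemma}\label{lem:bin}
Let $p=0$, and suppose that at least $m/4$ parties are honest. There is a protocol that selects at most $8000$ parties, among which there is an honest one with probability at least $1/2$.
\end{lemma}

\begin{proof}
Start with all the parties, and let $M_j=m/2^j$. In each stage $j=0,1,\dots$ with $M_j>8000$, every remaining party announces a uniform bit, and the smaller of the two classes remains, with ties broken arbitrarily. At most $M_j$ parties enter stage $j$. If nobody remains at the end, select party $1$.

Let $h_j$ be the number of honest parties entering stage $j$, and suppose that $h_j\ge M_j/8$. Put $\xi_j=2M_j^{-1/3}$, so that $\xi_j\ge h_j^{-1/3}$. By Chebyshev's inequality, both classes receive at least $(1-\xi_j)h_j/2$ honest parties, except with probability at most $\xi_j$. Over all stages,
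\[
\sum_j\xi_j\le\frac{2\cdot8000^{-1/3}}{1-2^{-1/3}}<\frac12 .
\]
By induction, with probability at least $1/2$ no stage fails and $h_j/M_j\ge\frac14\prod_{i<j}(1-\xi_i)\ge\frac18$ throughout, including after the last stage.
\end{proof}

\end{document}
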